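# The optimal Kraus rank for approximating quantum channels in trace norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Kraus operators are needed, in the worst case, to reproduce every output of a quantum channel within error $\varepsilon$ in trace norm. For input dimension $a$, output dimension $b$ and $\varepsilon$ below a universal constant, the answer is of order $\min(ab,\ a/\varepsilon+b/\varepsilon^2)$. The compression bound of Lancien and Winter thus improves by a logarithm, and by a further factor of up to $1/\varepsilon$ when $a>b$. We also show that order $b/\varepsilon^2$ is necessary for each individual channel with $a\ge b$ whose Choi state has nearly flat marginals and is sufficiently mixed relative to $\varepsilon$. Hence their results on Werner channels and low-rank data hiding in dimension $d$ are optimal for small errors $\varepsilon\ge d^{-1/4}$.

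## 1 Introduction

The evolution of an open quantum system is described by a quantum channel. This is a completely positive (CP) and trace preserving map $\mathcal N$ from the operators on an input space $A$ to those on an output space $B$. All spaces here are finite dimensional, and we always write $a=\dim A$ and $b=\dim B$. Every CP map has the form
$$\mathcal N(\rho)=\sum_{j=1}^q K_j\rho K_j^\dagger, \tag{1}$$
and the least possible $q$ is its Kraus rank. For a channel, this is the dimension of the smallest environment that implements it. It is also the rank of the Choi operator
$$\tau(\mathcal N)=\frac1a\sum_{i,j}|i\rangle\langle j|\otimes\mathcal N(|i\rangle\langle j|),$$
so it never exceeds $ab$.

Lancien and Winter [1] showed that a much smaller environment suffices if each output only has to be correct within $\varepsilon$ in trace norm. Their bound is of order $\max(a,b)\log(ab/\varepsilon)/\varepsilon^2$. We ask how far it can be improved, and answer up to universal constants for all $a$, $b$ and all small $\varepsilon$. The two dimensions play different roles: the output dimension is multiplied by $1/\varepsilon^2$, and the input dimension only by $1/\varepsilon$.

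We write $\|\cdot\|_p$ for Schatten norms, $|\cdot|$ for the Euclidean norm, and $\mathcal N^*$ for the adjoint of $\mathcal N$. The symbols $\lesssim$, $\gtrsim$ hide universal constants unless stated otherwise. A Gaussian vector or matrix has independent standard complex Gaussian entries, with $\mathbb E|g|^2=1$.

Section 2 gives definitions and earlier results. Our theorems are stated in Section 3 and proved in Section 4. Section 5 draws consequences, and Section 6 lists some remaining questions.

## 2 Channel compression: definitions and earlier results

For a Hermiticity preserving map $\Delta$, let $\|\Delta\|_{1\to1}$ be the maximum of $\|\Delta(\rho)\|_1$ over states $\rho$. Given a channel $\mathcal N$, let $r_\varepsilon(\mathcal N)$ be the least Kraus rank of a channel $\widehat{\mathcal N}$ with $\|\widehat{\mathcal N}-\mathcal N\|_{1\to1}\le\varepsilon$. Let $r_\varepsilon(a,b)$ be the maximum of $r_\varepsilon(\mathcal N)$ over channels from $A$ to $B$.

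We also use the one-way LOCC norm of a Hermitian operator $\delta$ on $A\otimes B$,
$$\|\delta\|_\to=\sup\sum_x\big\|\mathrm{Tr}_A[(M_x\otimes I)\delta]\big\|_1,$$
where the supremum is over POVMs $(M_x)$ on $A$. By approximation, continuous POVMs give the same value. Since $\mathrm{Tr}_A[(M\otimes I)\tau(\Delta)]=\Delta(M^T)/a$, we have
$$\|\tau(\Delta)\|_\to\le\|\Delta\|_{1\to1}. \tag{2}$$

The first channel to be compressed was the fully randomizing one, $\mathcal R(\rho)=(\mathrm{Tr}\rho)I/b$, with $a=b=d$. Hayden, Leung, Shor and Winter [2] proved $r_\varepsilon(\mathcal R)\lesssim d\log d/\varepsilon^2$, and Aubrun [3] obtained $d/\varepsilon^2$. Dickinson and Nayak [4] conjectured that this order is optimal for mixtures of unitaries.

For general channels, Lancien and Winter [1] proved the bound quoted above, as a consequence of an approximation in operator order. They removed the logarithm when all outputs are very mixed, and asked whether it is ever needed.

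The rank and entropy arguments in [1, 4, 5] give lower bounds of order at most $\max(a,b)$, however small $\varepsilon$ is. Comparing local norms with the trace norm, now possible with a sharp constant [6], loses a factor $\min(a,b)$. That comparison is therefore informative only when $\varepsilon\lesssim1/\min(a,b)$.

## 3 Main results

**Theorem 3.1.** *There are universal constants $c,C,\varepsilon_0>0$ such that, for all $a,b\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,\min\Big(ab,\ \frac a\varepsilon+\frac b{\varepsilon^2}\Big)\le r_\varepsilon(a,b)\le C\,\min\Big(ab,\ \frac a\varepsilon+\frac b{\varepsilon^2}\Big).$$
*The lower bound holds even if the approximating map is only required to be CP.*

The upper bound rests on a new estimate for random sampling of Kraus operators. With the notation of (1), put $K_g=\sum_jg_jK_j$ for $g\in\mathbb C^q$. For independent Gaussian vectors $g_1,\dots,g_n$, define
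$$\mathcal N^{(n)}(\rho)=\frac1n\sum_{i=1}^nK_{g_i}\rho K_{g_i}^\dagger .$$

**Theorem 3.2.** *Let $\mathcal N$ be a CP map with $\mathcal N^*(I)\le I$, and set $\Lambda=b+\|\mathcal N(I)\|_\infty$. For every $n\ge\Lambda$,*
$$\mathbb E\,\|\mathcal N^{(n)}-\mathcal N\|_{1\to1}\lesssim\sqrt{\Lambda/n}.$$

The construction of [1] uses random vectors of fixed length $\sqrt q$. It obeys the same bound, by conditioning on the directions of the $g_i$ and using Jensen's inequality.

The input dimension enters only through $\|\mathcal N(I)\|_\infty\le a$, and this is the source of the term $a/\varepsilon$. At most $1/\varepsilon$ eigenvalues of $\mathcal N(I)$ exceed $\varepsilon a$. We keep the roughly $a/\varepsilon$ Kraus operators that reach the corresponding eigenvectors, and sample the others.

The lower bound $b/\varepsilon^2$ in Theorem 3.1 is proved by counting. Our last theorem proves it for an explicit class, even when the error is measured in the weaker norm of (2).

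**Theorem 3.3.** *For each $\kappa\ge1$ there is $c_\kappa>0$ with the following property. Let $a\ge b$ and $0<\varepsilon\le c_\kappa$. Let $\tau$ be a state on $A\otimes B$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, such that*
$$\mathrm{Tr}_B\tau\le\frac\kappa aI,\qquad \mathrm{Tr}_A\tau\le\frac\kappa bI,\qquad \sum_{i>b}\lambda_i\ge\frac1\kappa,\qquad \sum_{i>b}\lambda_i^2\le\frac{\kappa\varepsilon^4}b. \tag{3}$$
*Then every $\hat\tau\ge0$ with $\|\hat\tau-\tau\|_\to\le\varepsilon$ has rank at least $c_\kappa b/\varepsilon^2$.*

Both proofs of the bound $b/\varepsilon^2$ begin by splitting an operator of small one-way LOCC norm into three terms. One is small in trace norm, one in Hilbert–Schmidt norm, and one in trace norm after partial transposition. For a generic channel, such corrections have too few parameters to lower the rank substantially. In Theorem 3.3 we control the partially transposed term through the positivity of $\hat\tau$.

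## 4 Proofs

We use two standard Gaussian facts; see [7]. The first is concentration. If $f_1,\dots,f_N\ge0$ are $L$-Lipschitz for $\|\cdot\|_2$, and $\mathbb Ef_j(G)\le\mu$ for a Gaussian matrix $G$, then
$$\big(\mathbb E\max_jf_j(G)^2\big)^{1/2}\lesssim\mu+L\sqrt{1+\log N}. \tag{4}$$
The second is the Sudakov–Fernique inequality: if one centred Gaussian process has smaller $L_2$ increments than another, then it has a smaller expected supremum.

**Lemma 4.1.** *Let $\mathcal B$ be the unit ball of a norm on $\mathbb C^k$, and let $f(z,G)$ be a seminorm in $z$. Suppose that for each $z\in\mathcal B$ it is $L$-Lipschitz in the Gaussian matrix $G$, with mean at most $\mu$. Then*
$$\big(\mathbb E\sup_{z\in\mathcal B}f(z,G)^2\big)^{1/2}\lesssim\mu+L\sqrt k.$$

*Proof.* The ball has a $1/2$-net of size at most $25^k$ in its own norm. The supremum of a seminorm over the ball is at most twice its maximum over the net. Apply (4). ∎

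For a compact set $\mathcal T$ of $b\times q$ matrices, define
$$\mathrm{rad}(\mathcal T)=\sup_{X\in\mathcal T}\|X\|_2,\qquad w(\mathcal T)=\mathbb E\sup_{X\in\mathcal T,\ S}\|XGS\|_1 .$$
Here $G$ is a $q\times b$ Gaussian matrix, and $S$ ranges over diagonal $b\times b$ matrices with $\|S\|_2\le1$. The next lemma is a trace-norm version of Chevet's inequality [8], which corresponds to $b=1$.

**Lemma 4.2.** *Let $\mathcal T$ and $\mathcal T'$ be compact sets of $b\times q$ and $b\times q'$ matrices, and let $G$ be a $q\times q'$ Gaussian matrix. Then*
$$\mathbb E\sup_{X\in\mathcal T,\,X'\in\mathcal T'}\|XGX'^\dagger\|_1\lesssim\mathrm{rad}(\mathcal T')\,w(\mathcal T)+\mathrm{rad}(\mathcal T)\,w(\mathcal T')+\sqrt b\;\mathrm{rad}(\mathcal T)\,\mathrm{rad}(\mathcal T').$$

*Proof.* By homogeneity, assume both radii are $1$. The norm $\|XGX'^\dagger\|_1$ is the maximum of $\mathrm{Re}\,\mathrm{Tr}[XG(YX')^\dagger]$ over unitaries $Y$.

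Given $X,X',Y$, choose a unitary $U$ such that $U(XX^\dagger+YX'X'^\dagger Y^\dagger)U^\dagger$ is diagonal. Replace each diagonal entry $t$ by $(\lfloor bt\rfloor+1)/b$, and call the result $S^2$, with $S>0$. Then $\mathrm{Tr}S^2\le3$, so at most $\binom{3b}b\le8^b$ matrices $S$ occur. The matrices $P=S^{-1}UX$ and $P'=S^{-1}UYX'$ are contractions, and
$$\mathrm{Tr}[XG(YX')^\dagger]=\mathrm{Tr}[GP'^\dagger S^2P].$$

Fix one of the matrices $S$ that occur. Let $\mathcal T_S$ be the set of contractions of the form $S^{-1}UX$, with $U$ unitary and $X\in\mathcal T$. Define $\mathcal T'_S$ in the same way, and put
$$f_S(G)=\sup_{P\in\mathcal T_S,\,P'\in\mathcal T_S'}\mathrm{Re}\,\mathrm{Tr}[GP'^\dagger S^2P].$$
This function is nonnegative. It is $1$-Lipschitz because $\|SP\|_2,\|SP'\|_2\le1$. For contractions $P,P',Q,Q'$,
$$\|P'^\dagger S^2P-Q'^\dagger S^2Q\|_2\le\|S^2(P-Q)\|_2+\|S^2(P'-Q')\|_2 .$$
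With $G_1,G_2$ independent Gaussian matrices, Sudakov–Fernique therefore gives
$$\mathbb Ef_S\le\sqrt2\,\mathbb E\sup_P\mathrm{Re}\,\mathrm{Tr}[S^2PG_1]+\sqrt2\,\mathbb E\sup_{P'}\mathrm{Re}\,\mathrm{Tr}[S^2P'G_2].$$
Since $|\mathrm{Tr}[S^2PG_1]|=|\mathrm{Tr}[UXG_1S]|\le\|XG_1S\|_1$, we get $\mathbb Ef_S\le\sqrt6\,(w(\mathcal T)+w(\mathcal T'))$. The supremum in the lemma is at most $\max_Sf_S(G)$, so (4) concludes the proof. ∎

Now let $\mathcal N$ be as in Theorem 3.2. For $x\in A$, let $X_x$ be the $b\times q$ matrix with columns $K_jx$. Then
$$X_xg=K_gx,\qquad X_xX_x^\dagger=\mathcal N(|x\rangle\langle x|),\qquad\|X_x\|_2\le|x|.$$
To bound the width of this family we split $S$ into dyadic blocks. The triangle inequality alone would lose $\sqrt{\log b}$, so we show that different blocks are almost orthogonal. Arguments of this kind are used for sample covariance matrices in [9].

**Lemma 4.3.** *The set $\mathcal T=\{X_x:|x|\le1\}$ satisfies $w(\mathcal T)\lesssim\sqrt\Lambda$.*

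*Proof.* The function $\sup_{X\in\mathcal T}\|XGS\|_1$ is a seminorm in $S$, and it is $1$-Lipschitz in $G$ when $\|S\|_2\le1$. By Lemma 4.1 with $k=b$, it suffices to bound its mean for a fixed $S$. By symmetry we may assume that the entries of $S$ are $s_1\ge\dots\ge s_b\ge0$.

For $0\le m\le M=\lfloor\log_2b\rfloor$, set
$$k_m=2^m,\qquad J_m=\{i\le b:k_m\le i<2k_m\},\qquad\alpha_m=\sqrt{k_m}\,s_{k_m}.$$
Monotonicity gives $\sum_m\alpha_m^2\le2$. Let $G_m$ consist of the columns $g_i$ of $G$ with $i\in J_m$, and put $h_m(x)=s_{k_m}\|X_xG_m\|_1$. Then $\|X_xGS\|_1\le\sum_mh_m(x)$.

For a matrix $U$ with columns $u_i\in B$, $i\in J_m$, define
$$\xi_m(U)=s_{k_m}\sum_{i\in J_m}K_{g_i}^\dagger u_i,\qquad\mathcal C_m=\{\xi_m(U):\|U\|_\infty\le1\}\subset A .$$
We have $\langle\xi_m(U),x\rangle=s_{k_m}\mathrm{Tr}[U^\dagger X_xG_m]$, so $h_m$ is the support function of $\mathcal C_m$. The random sets $\mathcal C_m$ are independent and contain $0$, and $\mathcal C_m$ spans a space of dimension at most $k_mb$.

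Let $\theta_m$ be the largest length of a vector in $\mathcal C_m$, and $\Theta_m$ the largest length of a vector in $\mathcal C_0+\dots+\mathcal C_m$. Then $\sup_{|x|\le1}\sum_mh_m(x)=\Theta_M$, so our task is to bound $\mathbb E\Theta_M$.

We need two estimates. For a fixed contraction $U$,
$$\mathbb E|\xi_m(U)|^2=s_{k_m}^2\sum_{i\in J_m}\langle u_i|\mathcal N(I)|u_i\rangle\le\alpha_m^2\|\mathcal N(I)\|_\infty .$$
Also $|\xi_m(U)|=s_{k_m}\sup_{|x|\le1}|\mathrm{Tr}[U^\dagger X_xG_m]|$ is $s_{k_m}$-Lipschitz in $G_m$. Lemma 4.1, in dimension at most $k_mb$, gives
$$\mathbb E\theta_m^2\lesssim\alpha_m^2\Lambda. \tag{5}$$
Next, for fixed $|x|\le1$, the function $\|X_xG_m\|_1$ is $1$-Lipschitz and has mean at most $\sqrt{k_m}\,\mathbb E\|X_xG_m\|_2\le k_m$. So for any fixed subspace $F\subset A$, Lemma 4.1 gives
$$\mathbb E\sup_{x\in F,\,|x|\le1}h_m(x)\lesssim s_{k_m}\big(k_m+\sqrt{\dim F}\big). \tag{6}$$

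Expanding a square, we obtain for $m\ge1$
$$\Theta_m^2\le\Theta_{m-1}^2+\theta_m^2+2\beta_m,\qquad\text{where }\ \beta_m=\sup_{x\in\mathcal C_0+\dots+\mathcal C_{m-1}}h_m(x). \tag{7}$$
Condition on $G_0,\dots,G_{m-1}$. The sets $\mathcal C_l$ with $l<m$ and $k_lb\le k_m^2$ together span a space of dimension at most $2k_m^2$, and vectors in their sum have length at most $\Theta_{m-1}$. Apply (6) once to this space. Apply it separately to the span of each remaining $\mathcal C_l$ with $l<m$, for which $k_m\le\sqrt{k_lb}$. Taking expectations, and using $\Theta_{m-1}\le\Theta_M$ and (5), we get
$$\begin{aligned}\mathbb E\beta_m&\lesssim s_{k_m}\Big(k_m\,\mathbb E\Theta_M+\sum_{l<m}\sqrt{k_lb}\;\mathbb E\theta_l\Big)\\&\lesssim\alpha_m\sqrt{k_m}\,\mathbb E\Theta_M+\Lambda\sum_{l<m}2^{-(m-l)/2}\alpha_l\alpha_m .\end{aligned}$$
By Cauchy–Schwarz, $\sum_m\alpha_m\sqrt{k_m}\le2\sqrt b$, and the sum of $2^{-(m-l)/2}\alpha_l\alpha_m$ over all pairs $l<m$ is bounded by a constant. Summing (7) over $m$, with $\Theta_0=\theta_0$, yields
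$$\mathbb E\Theta_M^2\lesssim\Lambda+\sqrt b\;\mathbb E\Theta_M .$$
Hence $\mathbb E\Theta_M\lesssim\sqrt\Lambda$. ∎

*Proof of Theorem 3.2.* We decouple and then solve an inequality for the unknown expectation, as in [10]. Let $G,G'$ be independent $q\times n$ Gaussian matrices, and let $\mathcal T$ be as in Lemma 4.3. By convexity it suffices to consider pure inputs, so
$$\mathcal E:=n\,\mathbb E\|\mathcal N^{(n)}-\mathcal N\|_{1\to1}=\mathbb E\sup_{X\in\mathcal T}\|X(GG^\dagger-nI)X^\dagger\|_1 .$$
By Jensen's inequality, replacing $nI$ with $G'G'^\dagger$ can only increase this. By rotation invariance, $GG^\dagger-G'G'^\dagger$ has the law of $GG'^\dagger+G'G^\dagger$. Thus
$$\mathcal E\le2\,\mathbb E\sup_{X\in\mathcal T}\|XG(XG')^\dagger\|_1 .$$

Condition on $G'$ and apply Lemma 4.2 with $\mathcal T'=\mathcal TG'$. Taking traces in the definition of $\mathcal E$ shows that $\mathbb E\,\mathrm{rad}(\mathcal T')^2\le n+\mathcal E$.

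To bound $w(\mathcal T')$, let $G_2$ be an independent $n\times b$ Gaussian matrix. Given $G_2$, the rows of $G'G_2$ are independent Gaussian vectors with covariance at most $\|G_2\|_\infty^2I$. Adding an independent centred Gaussian term makes the covariance equal to $\|G_2\|_\infty^2I$, and can only increase the mean of a convex function. Therefore
$$\mathbb E\,w(\mathcal T')\le\mathbb E\|G_2\|_\infty\;w(\mathcal T)\lesssim\sqrt n\;w(\mathcal T),$$
where we used $n\ge b$.

Together with Lemma 4.3, these bounds give $\mathcal E\lesssim\sqrt{(n+\mathcal E)\Lambda}$. Since $n\ge\Lambda$, it follows that $\mathcal E\lesssim\sqrt{n\Lambda}$. ∎

Trace preservation is restored by the normalization used in [1].

**Lemma 4.4.** *If $\mathcal N$ is a channel and $\mathcal M$ is a CP map with $\|\mathcal M-\mathcal N\|_{1\to1}\le\varepsilon<1$, then $r_{4\varepsilon}(\mathcal N)$ is at most the Kraus rank of $\mathcal M$.*

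*Proof.* The operator $Q=\mathcal M^*(I)$ satisfies $\|Q-I\|_\infty\le\varepsilon$. The map $\widehat{\mathcal N}(\rho)=\mathcal M(Q^{-1/2}\rho Q^{-1/2})$ is a channel with the same Kraus rank as $\mathcal M$. For every state $\rho$,
$$\|\widehat{\mathcal N}(\rho)-\mathcal M(\rho)\|_1\le\|\rho-Q^{1/2}\rho Q^{1/2}\|_1\le3\varepsilon.\qquad∎$$

*Proof of the upper bound in Theorem 3.1.* The bound $ab$ is trivial. Given a channel $\mathcal N$, let $\Pi$ project onto the eigenvectors of $\mathcal N(I)$ with eigenvalue above $\varepsilon a$. Since $\mathrm{Tr}\,\mathcal N(I)=a$, the rank of $\Pi$ is at most $1/\varepsilon$. So the linear map $g\mapsto\Pi K_g$ has rank at most $a/\varepsilon$. After a unitary change of Kraus operators, we may therefore assume that $\Pi K_j=0$ for all $j>a/\varepsilon$.

Write $\mathcal N=\mathcal N_0+\mathcal N_1$, where $\mathcal N_1$ collects the terms with $j>a/\varepsilon$. Then $\mathcal N_1^*(I)\le I$, and
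$$\mathcal N_1(I)=(I-\Pi)\mathcal N_1(I)(I-\Pi)\le(I-\Pi)\mathcal N(I)(I-\Pi)\le\varepsilon a\,I .$$
By Theorem 3.2, $\mathcal N_1$ is within $\varepsilon/4$ of a CP map of Kraus rank $\lesssim(b+\varepsilon a)/\varepsilon^2$. Add $\mathcal N_0$, which has Kraus rank at most $a/\varepsilon$, and apply Lemma 4.4. ∎

We turn to the lower bounds. For an operator $X$ on $A\otimes B$, let $X^\Gamma$ be its partial transpose on $A$. Let $X^R$ be the matrix of the bilinear form $(U,V)\mapsto\mathrm{Tr}[X(U\otimes V)]$ in Hilbert–Schmidt orthonormal bases. Both operations preserve $\|\cdot\|_2$. We need the following second-order noncommutative Khintchine inequality.

**Theorem 4.5** (Haagerup and Pisier [11, Theorem 3.6], order two). *Let $u,v\in A$ be independent vectors whose coordinates are independent uniform phases. Every operator $\delta$ on $A\otimes B$ can be written as $\delta=X+Z+Y_1+Y_2^\dagger$ with*
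$$\|X\|_1+\|Z^\Gamma\|_1+\sum_{k=1,2}\mathrm{Tr}\big(\mathrm{Tr}_A[Y_kY_k^\dagger]\big)^{1/2}\lesssim\mathbb E\,\|\langle u|\delta|v\rangle\|_1 .$$
*Here $\langle u|\delta|v\rangle$ is an operator on $B$.*

Part (iii) of the next lemma is a case of Casini's reflection positivity inequalities [12]. We include its short proof.

**Lemma 4.6.** *Every $H\ge0$ on $A\otimes B$ satisfies:*

(i) $\|H^\Gamma\|_\infty\le\|\mathrm{Tr}_AH\|_\infty$;

(ii) $\|H^R\|_\infty^2\le\|\mathrm{Tr}_AH\|_\infty\|\mathrm{Tr}_BH\|_\infty$;

(iii) $\|H^\Gamma\|_4\le\|H^R\|_4$.

*Proof.* The maps $X\mapsto(\mathrm{Tr}X)I\pm X^T$ are CP, so $I\otimes\mathrm{Tr}_AH\pm H^\Gamma\ge0$. This is (i). Part (ii) follows from the Cauchy–Schwarz inequality
$$|\mathrm{Tr}[H(U\otimes V)]|^2\le\mathrm{Tr}[H(UU^\dagger\otimes I)]\;\mathrm{Tr}[H(I\otimes V^\dagger V)].$$

For (iii), consider the positive semidefinite form $\phi(X,Y)=\mathrm{Tr}[H^{\otimes2}XH^{\otimes2}Y]$ on Hermitian operators. Let $F_A$ and $F_B$ swap the two copies of $A$ and of $B$. Take an operator Schmidt decomposition $H=\sum_s\mu_sP_s\otimes Q_s$ with orthonormal Hermitian factors. Expanding gives
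$$\phi(F_A,F_A)=\phi(F_B,F_B)=\sum_s\mu_s^4=\|H^R\|_4^4,$$
$$\phi(F_A,F_B)=\sum_{s,t,u,v}\mu_s\mu_t\mu_u\mu_v\,\mathrm{Tr}[P_sP_vP_tP_u]\,\mathrm{Tr}[Q_sQ_uQ_tQ_v]=\|H^\Gamma\|_4^4 .$$
Apply Cauchy–Schwarz to $\phi$. ∎

Fix $0<\eta<1$, and let $T\ge0$ act on a space of dimension $k$. The eigenvectors of $T$ with eigenvalue at most $\mathrm{Tr}T/(\eta k)$ span a subspace of codimension at most $\eta k$. We say that a projector $P$ *trims* $T$ if its range lies in this subspace. In that case
$$\|PTP\|_\infty\le\frac{\mathrm{Tr}T}{\eta k},\qquad\mathrm{Tr}[PT^2]\le\frac{(\mathrm{Tr}T)^2}{\eta k}. \tag{8}$$

**Lemma 4.7.** *Let $\delta$ be Hermitian with $\|\delta\|_\to\le\varepsilon$. There is a projector $\Pi$ on $B$, of corank at most $2\eta b$, such that $\Pi\delta\Pi=X+Y+Z$ with $X,Y,Z$ Hermitian and*
$$\|X\|_1\lesssim\varepsilon,\qquad\|Y\|_2\lesssim\frac\varepsilon{\sqrt{\eta b}},\qquad\|Z^\Gamma\|_1\lesssim\varepsilon,\qquad\|Z\|_\infty\lesssim\frac\varepsilon{\eta b}.$$

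*Proof.* Let $u,v$ be as in Theorem 4.5. For $\omega\in\{\pm1,\pm i\}$, the vector $z=u+\omega v$ satisfies $\mathbb E|z\rangle\langle z|=2I$. It defines a continuous POVM, so $\mathbb E\|\langle z|\delta|z\rangle\|_1\le2\varepsilon$. Polarization gives $\mathbb E\|\langle u|\delta|v\rangle\|_1\le2\varepsilon$.

Apply Theorem 4.5 and take Hermitian parts. Each of the four terms there is a norm, so we obtain $\delta=X_0+Z_0+Y_0+Y_0^\dagger$, with $X_0,Z_0$ Hermitian and
$$\|X_0\|_1+\|Z_0^\Gamma\|_1+\mathrm{Tr}\,T\lesssim\varepsilon,\qquad T=(\mathrm{Tr}_A[Y_0Y_0^\dagger])^{1/2}.$$
Split $Z_0^\Gamma=L_+-L_-$ into positive and negative parts. Choose $\Pi$ of corank at most $2\eta b$ that trims both $T$ and $\mathrm{Tr}_A(L_++L_-)$.

Let $X,Y,Z$ be the compressions by $\Pi$ of $X_0$, $Y_0+Y_0^\dagger$ and $Z_0$. The two trace-norm bounds are inherited. The bound on $Y$ follows from $\|\Pi Y_0\|_2^2=\mathrm{Tr}[\Pi T^2]$ and (8). The bound on $\|Z\|_\infty$ follows from (8) and Lemma 4.6(i), applied to $\Pi L_\pm\Pi$. ∎

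*Proof of the lower bound in Theorem 3.1.* It suffices to find one channel requiring Kraus rank $\gtrsim a\min(b,1/\varepsilon)$ and, when $b\ge2$, another requiring $\gtrsim b\min(a,1/\varepsilon^2)$. We take $\varepsilon_0\le1/2$.

*The input term.* Let $j=\min(b,\lfloor1/\varepsilon\rfloor)$. Let $\mathcal N$ send every state to the maximally mixed state on a $j$-dimensional subspace of $B$, and let $\widehat{\mathcal N}$ be a CP map within $\varepsilon$ of it. Compressing its outputs to that subspace increases neither its Kraus rank nor its error, so we may assume $b=j$.

Put $\Delta=\widehat{\mathcal N}-\mathcal N$. By duality, $\|\Delta^*(W)\|_\infty\le2\varepsilon$ for every unitary $W$. Summing over an orthogonal basis of $j^2$ unitaries gives
$$\|\tau(\Delta)\|_2^2=\frac1{a^2j}\sum_W\|\Delta^*(W)\|_2^2\le\frac{4\varepsilon^2j}a\le\frac4{aj}.$$
Since $\|\tau(\mathcal N)\|_2^2=1/(aj)$, the operator $\hat\tau=\tau(\widehat{\mathcal N})$ satisfies
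$$\operatorname{rank}\hat\tau\ge\frac{(\mathrm{Tr}\hat\tau)^2}{\|\hat\tau\|_2^2}\ge\frac{(1-\varepsilon)^2}9\,aj .$$

*The output term.* We count sign patterns, following the method of [13]. We use Warren's theorem in the form of [14]: if $m\ge v$, then $m$ real polynomials of degree at most two in $v$ variables take at most $(Cm/v)^v$ patterns in $\{-,0,+\}^m$, with $C$ universal.

We will choose small constants, first $\eta$ and then $c_0\le1/4$, and prove the following claim.

> If $b\ge2$ and $a\varepsilon^2\le c_0$, some channel has no CP $\varepsilon$-approximation of Kraus rank at most $\eta ab$.

This is enough, with $\varepsilon_0=\sqrt{c_0}$. For larger $a$, apply the claim to an input subspace of dimension $\lfloor c_0/\varepsilon^2\rfloor$ and extend the channel to $A$. Any approximation of the extension restricts to an approximation on the subspace.

The claim is trivial if $\eta ab<1$, so assume otherwise. Let $B_0,B_1\subset B$ be spanned by disjoint sets of $\lfloor b/2\rfloor$ basis vectors, and put $N=a\lfloor b/2\rfloor\ge ab/3$. For a universal $C_0$, at least half of the matrices $\Sigma\in\{\pm1\}^{N\times N}$ satisfy $\|\Sigma\|_\infty\le C_0\sqrt N$ [7]. For each of these, define on $(A\otimes B_0)\oplus(A\otimes B_1)$
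$$\tau_\Sigma=\frac1{2N}\begin{pmatrix}I&\Sigma/(C_0\sqrt N)\\ \Sigma^T/(C_0\sqrt N)&I\end{pmatrix}.$$
It is positive semidefinite and $\mathrm{Tr}_B\tau_\Sigma=I/a$, so it is the Choi state of a channel.

Suppose this channel has an $\varepsilon$-approximation whose Choi operator $\hat\tau$ has rank at most $\eta ab$. By (2), Lemma 4.7 applies to $\delta=\tau_\Sigma-\hat\tau$. The difference $\delta-\Pi\delta\Pi$ has rank at most $4\eta ab$.

Any matrix $M$ is within Hilbert–Schmidt distance $\|M\|_1/\sqrt t$ of a matrix of rank at most $t$: keep the singular values above $\|M\|_1/t$. Using this for $X$ and $Z^\Gamma$ with $t=\eta ab$, we obtain
$$\tau_\Sigma=L_1+L_2^\Gamma+D,\qquad\operatorname{rank}L_1,\ \operatorname{rank}L_2\le6\eta ab,\qquad\|D\|_2^2\lesssim\frac{\varepsilon^2}{\eta b}\le\frac{c_0}{\eta N}.$$
The entries in the upper right block of $\tau_\Sigma$ have modulus $1/(2C_0N^{3/2})$. So the real parts of the corresponding entries of $L_1+L_2^\Gamma$ have the signs of $\Sigma$, with at most $4C_0^2N^3\|D\|_2^2$ exceptions. This is at most $N^2/10$ once $c_0$ is small relative to $\eta$.

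Factor each $L_i$ through dimension $\lfloor6\eta ab\rfloor$. These $N^2$ real parts become quadratic polynomials in at most $48\eta(ab)^2\le432\eta N^2$ real variables. For small $\eta$, they take at most $2^{N^2/10}$ sign patterns. Each pattern is within $N^2/10$ changes of at most $2^{0.47N^2}$ sign matrices. Hence at most $2^{0.57N^2}$ matrices $\Sigma$ admit an approximation. Since $N\ge1/(3\eta)\ge2$, this is less than $2^{N^2-1}$, and the claim follows. ∎

The last proof also uses the noncommutative Grothendieck inequality.

**Theorem 4.8** (Pisier [15], Haagerup [16]). *Let $\phi$ be a bilinear form on operators on $A$ and $B$, with $|\phi(U,V)|\le\|U\|_\infty\|V\|_\infty$. There are states $\rho_1,\rho_2$ on $A$ and $\omega_1,\omega_2$ on $B$ such that, for all $U,V$,*
$$|\phi(U,V)|^2\le\mathrm{Tr}[\rho_1U^\dagger U+\rho_2UU^\dagger]\;\mathrm{Tr}[\omega_1V^\dagger V+\omega_2VV^\dagger].$$

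*Proof of Theorem 3.3.* In this proof, implicit constants depend on $\kappa$. Set $\eta=1/(12\kappa^2)$, $\delta=\hat\tau-\tau$ and $r=\operatorname{rank}\hat\tau$. Write $\tau=\tau_0+\sigma$, where $\tau_0$ carries the $b$ largest eigenvalues. By (3), $\mathrm{Tr}\sigma\ge1/\kappa$ and $\|\sigma\|_2\lesssim\varepsilon^2/\sqrt b$.

*Step 1: removing large eigenvalues.* Apply Lemma 4.7 to $\delta$ and absorb $\Pi\sigma\Pi$ into $Y$. This gives
$$W:=\Pi(\hat\tau-\tau_0)\Pi=\Pi(\sigma+\delta)\Pi=X+Y+Z,$$
with the bounds of that lemma. They imply $|\mathrm{Tr}[QW]|\lesssim\varepsilon$ for every projector $Q$ of rank at most $b$.

The operator $W$ has at most $b$ negative and at most $r$ positive eigenvalues. Write $W=H_1+S_+-S_-$, where $S_-$ is its negative part and $S_+$ carries its $b$ largest positive eigenvalues, or all of them if there are fewer. Then $H_1\ge0$ has rank at most $r$, and
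$$\mathrm{Tr}S_\pm\lesssim\varepsilon,\qquad\|H_1\|_\infty\le\mathrm{Tr}S_+/b\lesssim\varepsilon/b .$$
Put $D=H_1-Z$, so that $\|D\|_\infty\lesssim\varepsilon/b$. Since also $D=(X-S_++S_-)+Y$, Hölder's inequality gives $\|D\|_2^2\lesssim\varepsilon^2/b+\|D\|_2\,\varepsilon/\sqrt b$. Thus
$$H_1=Z+D,\qquad\|Z^\Gamma\|_1\lesssim\varepsilon,\qquad\|D\|_2\lesssim\varepsilon/\sqrt b. \tag{9}$$

*Step 2: compressing both systems.* Splitting $U$ into Hermitian parts and measuring each in its eigenbasis shows that
$$|\mathrm{Tr}[\delta(U\otimes V)]|\le2\varepsilon\|U\|_\infty\|V\|_\infty .$$
Take the states that Theorem 4.8 provides for this form divided by $2\varepsilon$. Choose

- $P_A$ of corank at most $2\eta a$, trimming $\rho_1+\rho_2$ and $\mathrm{Tr}_B(S_++S_-)$;
- $P_B\le\Pi$ of corank at most $4\eta b$, trimming $\omega_1+\omega_2$ and $\mathrm{Tr}_A(S_++S_-)$.

With $P=P_A\otimes P_B$, define
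$$H=PH_1P=P\sigma P+P\delta P-PS_+P+PS_-P .$$
Then $H\ge0$ has rank at most $r$. By (3), for small $\varepsilon$,
$$\mathrm{Tr}H\ge\frac1\kappa-6\eta\kappa-O(\varepsilon)\ge\frac1{4\kappa}. \tag{10}$$
Theorem 4.8 and (8) give $\|(P\delta P)^R\|_\infty\lesssim\varepsilon/\sqrt{ab}$. Lemma 4.6(ii) and (8) give the same bound for $PS_\pm P$. Applying Lemma 4.6(ii) to $P\sigma P$ as well, and using (3) and $a\ge b$, we get
$$\|(H-P\sigma P)^R\|_\infty\lesssim\varepsilon/b,\qquad\|(P\sigma P)^R\|_\infty\lesssim1/b. \tag{11}$$

*Step 3: bounding $h=\|H\|_2$.* Since $r\ge(\mathrm{Tr}H)^2/h^2$, by (10) it suffices to show $h\lesssim\varepsilon/\sqrt b$. We may assume $h\ge\varepsilon/\sqrt b$, so that $\|\sigma\|_2\lesssim\varepsilon h$.

Apply $\|M\|_4^2\le\|M\|_\infty\|M\|_2$ to the two matrices in (11). With Lemma 4.6(iii), this gives
$$\|H^\Gamma\|_4^2\le\|H^R\|_4^2\le\nu h\qquad\text{for some }\nu\lesssim\varepsilon/b .$$
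Let $T$ be the part of $H^\Gamma$ with eigenvalues in $[-2\nu,2\nu]$. The squares of the other eigenvalues sum to at most $\|H^\Gamma\|_4^4/(2\nu)^2\le h^2/4$. Because $P$ is a product projector, $\|(PZP)^\Gamma\|_1\le\|Z^\Gamma\|_1$. So (9) yields
$$\tfrac34h^2\le\mathrm{Tr}[TH^\Gamma]\le2\nu\|Z^\Gamma\|_1+h\|D\|_2\lesssim\frac{\varepsilon^2}b+\frac{h\varepsilon}{\sqrt b}.$$
Hence $h\lesssim\varepsilon/\sqrt b$. ∎

## 5 Consequences and examples

### 5.1 Werner and depolarizing channels

Theorems 3.2 and 3.3 together determine the optimal compression of many individual channels.

**Corollary 5.1.** *Let $b\le a\le b^2$ and $0<\varepsilon\le\min(c_\kappa,1/2)$. If the Choi state of a channel $\mathcal N$ satisfies (3), then*
$$c_\kappa\,b/\varepsilon^2\le r_\varepsilon(\mathcal N)\lesssim\kappa\,b/\varepsilon^2 .$$

*Proof.* The lower bound follows from (2) and Theorem 3.3. For the upper bound, note that $\mathcal N(I)=a\,\mathrm{Tr}_A\tau(\mathcal N)\le\kappa b\,I$, and use Theorem 3.2 and Lemma 4.4. ∎

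Take $a=b=d$ and $\varepsilon\ge d^{-1/4}$. Any state with $\|\tau\|_\infty\le K/d^2$ satisfies (3) with $\kappa=2K$, provided $d\ge2K$. The Choi states of the Werner channels
$$\rho\mapsto\frac{(\mathrm{Tr}\rho)I+t\rho^T}{d+t},\qquad-1\le t\le1,$$
qualify with $K=4$. Their compression to order $d/\varepsilon^2$ in [1, Section 5.3] is therefore optimal for $d^{-1/4}\le\varepsilon\le c$, with $c$ universal.

The depolarizing channel $(1-p)\,\mathrm{id}+p\mathcal R$, with fixed $0<p\le1$, satisfies (3) with $\kappa=2/p$. It too needs order $d/\varepsilon^2$ in this range, with constants depending on $p$.

### 5.2 Data hiding with states of low rank

In [1, Theorem 5.8], a state with $\|\tau\|_\infty\le K/d^2$ is paired with a state of rank $O(d/\varepsilon^2)$ at one-way LOCC distance $O(\varepsilon)$. Theorem 3.3 gives a converse for every such state.

**Corollary 5.2.** *For each $K\ge1$ there is $c>0$ such that the following holds for $d^{-1/4}\le\varepsilon\le c$. If $\tau$ is a state on $\mathbb C^d\otimes\mathbb C^d$ with $\|\tau\|_\infty\le K/d^2$, then every state within one-way LOCC distance $\varepsilon$ of $\tau$ has rank at least $c\,d/\varepsilon^2$.*

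The hypothesis is symmetric in the two systems, so the direction of communication does not matter.

### 5.3 Approximation in operator norm

The gain from $a/\varepsilon^2$ to $a/\varepsilon$ is impossible for the stronger notions of approximation in [1, Theorems 3.1 and 3.3]. An elementary second moment computation shows this.

**Proposition 5.3.** *Let $0<\varepsilon\le1/2$. A CP map $\widehat{\mathcal R}$ with $\|\widehat{\mathcal R}(\rho)-I/b\|_\infty\le\varepsilon/b$ for all states $\rho$ has Kraus rank $\gtrsim\min(ab,\ \max(a,b)/\varepsilon^2)$.*

*Proof.* The operator $\delta=\tau(\widehat{\mathcal R})-I/(ab)$ has expectation at most $\varepsilon/(ab)$ in modulus on every product unit vector. For a Gaussian vector $g\in A$,
$$\|\delta\|_2^2+\|\mathrm{Tr}_A\delta\|_2^2=\mathbb E\|\langle g|\delta|g\rangle\|_2^2\le b\,\frac{\varepsilon^2}{(ab)^2}\,\mathbb E|g|^4\le\frac{2\varepsilon^2}b .$$
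By symmetry, $\|\delta\|_2^2\le2\varepsilon^2/a$ as well. Hence $\|\tau(\widehat{\mathcal R})\|_2^2\lesssim1/(ab)+\varepsilon^2/\max(a,b)$, while $\mathrm{Tr}\,\tau(\widehat{\mathcal R})\ge1/2$. Cauchy–Schwarz gives the rank bound. ∎

### 5.4 The fully randomizing channel is not always the hardest

At $a=b=d$ and $\varepsilon=d^{-1/2}$, the worst channels need order $d^2$ Kraus operators, by Theorem 3.1. The fully randomizing channel can need asymptotically fewer. In particular, the range of errors in Sections 5.1 and 5.2 cannot be extended down to $d^{-1/2}$.

**Proposition 5.4.** *For infinitely many $d$, the fully randomizing channel on $\mathbb C^d$ satisfies*
$$r_{d^{-1/2}}(\mathcal R)\lesssim d^2\,\frac{\log\log d}{\log d}.$$

*Proof.* Let $p\equiv3\pmod4$ be prime, and put $n=16p^2$ and $d=n^p$. The nonzero squares $Q\subset\mathbb Z_p$ form the Paley difference set: $|Q\cap(Q+s)|=(p-3)/4$ for all $s\ne0$.

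Place a copy of $\mathbb C^n$ at each site of $\mathbb Z_p\times\{0,1\}$. Let $A$ consist of the $p$ sites in $(Q\times\{0\})\cup(Q^c\times\{1\})$, and $B$ of the other $p$ sites. Let $U_s$ be the unitary that translates all sites by $s\in\mathbb Z_p$.

The operator $\hat\tau=d^{-2}\sum_sU_s$ is a positive multiple of the projector onto translation invariant vectors. It is therefore the Choi operator of a CP map $\widehat{\mathcal R}$, of Kraus rank
$$\frac1p\sum_s\mathrm{Tr}\,U_s=\frac{d^2+(p-1)n^2}p\le\frac{2d^2}p .$$

For $s\ne0$, translation moves exactly $j=|Q\,\triangle\,(Q+s)|=(p+1)/2$ sites from $A$ to $B$. Up to local unitaries on the left and right, $U_s$ is thus a swap $F$ of $j$ sites of $A$ with $j$ sites of $B$. For unit vectors $x,y\in A$, the operator $\langle x|F|y\rangle$ is a partial trace of $|y\rangle\langle x|$ tensored with the identity on $p-j$ sites. Its trace norm is at most $n^{p-j}$.

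The term $s=0$ gives $\mathcal R$ exactly. So
$$\|\widehat{\mathcal R}-\mathcal R\|_{1\to1}\le\frac{p\,n^{p-j}}d=\frac p{\sqrt n}\,d^{-1/2}=\frac14\,d^{-1/2}.$$
Apply Lemma 4.4, and note that $p\gtrsim\log d/\log\log d$. ∎

## 6 Discussion

Theorem 3.1 fixes the worst-case Kraus rank for trace-norm approximation up to constants. Several neighbouring questions are not settled here.

We do not know the order of $r_\varepsilon(\mathcal R)$ on $\mathbb C^d$ for $d^{-1/2}\ll\varepsilon\ll d^{-1/4}$. The exponent $1/4$ comes from the fourth moment in Lemma 4.6(iii). A substitute for moments closer to two could enlarge the range, although Proposition 5.4 excludes the endpoint.

The channels that give the output term of Theorem 3.1 in its full range are obtained by counting. Explicit examples would be of interest, particularly when $b$ is much larger than $a$.

Finally, [1] also approximates output fidelities and entropies. It is natural to ask whether the input dimension is cheaper than the output dimension for these quantities as well.
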